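# Total Variation Isoperimetric Profiles without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeFord, Lavenant, Schutzman, and Solomon relaxed the isoperimetric profile of a shape to a convex total variation problem. They showed that the relaxed profile is the lower convex envelope of the original one, that it is realized by an increasing family of three-valued functions, and that it is smallest for a ball. We give a simpler proof of these results. The envelope theorem reduces to one application of Jensen's inequality to level sets. For the other assertions, we select the minimizer of least $L^2$ norm and compare it with two explicit variations. This argument starts from the definition of total variation and also yields the envelope theorem without the co-area formula.

## 1. Introduction and Motivation.

The *isoperimetric profile* of a shape $\Omega\subset\mathbb R^n$ records, for each $t$, the least perimeter of a subset of $\Omega$ with volume $t$. It separates a rough boundary from elongation at a large scale, which makes it attractive for comparing voting districts. Its definition, however, is a nonconvex problem. DeFord, Lavenant, Schutzman, and Solomon [7] therefore replaced sets by functions with values in $[0,1]$, and perimeter by total variation. The result is the *total variation (TV) profile*.

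Their central theorem says exactly what this relaxation computes: the lower convex envelope of the isoperimetric profile. Companion results describe the minimizers and characterize the ball. We reprove the theorem together with its companions, that is, Propositions 3.4–3.8 of [7].

### 1.1. Mathematical Overview.

The proof in [7] derives a dual problem from the Fenchel–Rockafellar theorem, deduces convexity, and identifies the envelope by comparing Legendre transforms. To construct minimizers, it isolates the volumes near which the envelope is not affine, shows that the isoperimetric sets at those volumes are nested, and interpolates across the remaining intervals.

We stay with the primal problem. The mass of a function is the average volume of its level sets, and its total variation is their average perimeter. Jensen's inequality then gives the envelope theorem (§3.2).

The larger saving concerns the minimizers (§3.4). Among all minimizers of mass $t$, let $f_t$ have the least $L^2$ norm. Varying $f_t$ by a cubic polynomial in $f_t$ gives
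$$\int f_t(1-f_t)(f_t-v)^2=0$$
for a constant $v$, so $f_t$ takes only the values $0,v,1$. If $f_s$ and $f_t$ crossed, uncrossing them would give minimizers with a smaller sum of squared norms, so the family is increasing. Neither step uses any information about the shape of either profile.

### 1.2. Related Work.

The results are those of [7], which contains the simplest earlier proof known to us. Its use of the co-area formula adapts a standard thresholding argument [5]. Combining that formula with Jensen's inequality is also a familiar device. Later work studies the unrelaxed profile of planar shapes [8, 9, 13].

The ingredients of §3.4 have precedents. Buttazzo, Carlier, and Comte [3] select the maximal Cheeger set by a strictly convex penalty. Carlier and Comte [4] use the invariance of minimizers of a relaxed Cheeger problem under monotone transformations. Uncrossing is the usual way to prove that minimizing sets are nested [2, 7], and a minimum-norm point on the dual side is used for size-constrained submodular problems in [11]. Lemma 2.1 is the contraction property of nonlinear Dirichlet forms [6], in the symmetric form given by Puchert [12]; we prove it in full. Our contribution is to show that this one inequality, applied to the least-norm minimizer, gives the three values, the monotonicity, and the envelope theorem.

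## 2. Background and Preliminaries.

Throughout, $\Omega\subset\mathbb R^n$ is bounded and measurable, with $V:=\mathrm{vol}(\Omega)>0$. Functions on $\Omega$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm. Sets and functions are identified up to null sets unless we say otherwise.

### 2.1. Total Variation.

For $f\in L^1(\mathbb R^n)$, put
$$\mathrm{TV}[f]:=\sup\left\{\int f\,\nabla\cdot\phi\ :\ \phi\in C_c^1(\mathbb R^n;\mathbb R^n),\ |\phi|\le 1\right\}.\tag{2.1}$$
The perimeter of a set is $P(E):=\mathrm{TV}[\mathbb 1_E]$; it includes any boundary shared with $\Omega$. For smooth compactly supported $f$, we have $\mathrm{TV}[f]=\int|\nabla f|$. As a supremum of continuous linear functionals, TV is convex, positively homogeneous, lower semicontinuous on $L^1$, and weakly lower semicontinuous on $L^2(\Omega)$.

**Lemma 2.1.** *Let $a,b\in L^1(\mathbb R^n)$ have bounded support, and let $\psi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\psi(0)=0$. Then*
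$$\mathrm{TV}[a+\psi(b)]+\mathrm{TV}[a-\psi(b)]\le \mathrm{TV}[a+b]+\mathrm{TV}[a-b].\tag{2.2}$$
*In particular, taking $a=b=f$,*
$$\mathrm{TV}[f+\psi(f)]+\mathrm{TV}[f-\psi(f)]\le 2\,\mathrm{TV}[f].\tag{2.3}$$

*Proof.* If $a,b,\psi$ are smooth, then $c:=\psi'(b)$ lies in $[-1,1]$ and
$$\nabla(a\pm\psi(b))=\frac{1\pm c}{2}\,\nabla(a+b)+\frac{1\mp c}{2}\,\nabla(a-b).$$
Apply the triangle inequality for each sign, add, and integrate.

In general, apply the smooth case to mollifications $a_\delta$, $b_\delta$, and $\psi_\delta-\psi_\delta(0)$. Mollifying $a\pm b$ does not increase its total variation, since the convolution can be moved onto $\phi$ in (2.1). The two functions on the left converge in $L^1$ to $a\pm\psi(b)$, and lower semicontinuity gives (2.2). ∎

### 2.2. Level Sets and Isoperimetry.

We quote two classical facts. The co-area formula [1, Theorem 3.40] states that, for integrable $f:\mathbb R^n\to[0,1]$,
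$$\mathrm{TV}[f]=\int_0^1P(\{f>s\})\,ds.\tag{2.4}$$
It appears only in §3.2, and Corollary 3.6 shows how to do without it.

The isoperimetric inequality [10, Theorem 14.1] states that, for $0<\mathrm{vol}(E)<\infty$,
$$P(E)\ge n\,\omega_n^{1/n}\,\mathrm{vol}(E)^{1-1/n},\tag{2.5}$$
with equality exactly when $E$ is a ball up to a null set. Here $\omega_n$ is the volume of the unit ball. (For $n=1$, such a set of finite perimeter is a finite union of intervals, and the statement is immediate.) We use (2.5) only in §3.5.

## 3. Total Variation Isoperimetric Profile.

### 3.1. Definition.

For $t\in[0,V]$, let
$$K_t:=\left\{f\in L^1(\mathbb R^n)\ :\ 0\le f\le\mathbb 1_\Omega,\ \int f=t\right\}.$$
The two profiles, with values in $[0,\infty]$, are
$$I_\Omega(t):=\inf\{P(E):E\subseteq\Omega,\ \mathrm{vol}(E)=t\},\qquad I^{\mathrm{TV}}_\Omega(t):=\inf_{f\in K_t}\mathrm{TV}[f].$$
A *minimizer of mass $t$* is a function attaining the second infimum. The *Cheeger constant* $h(\Omega)$ is the infimum of $P(E)/\mathrm{vol}(E)$ over subsets of $\Omega$ with positive volume. A *Cheeger set* is a set of finite perimeter attaining it.

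The results to be proved are the following.

**Theorem 3.1** ([7, Propositions 3.4–3.8]).

1. *$I^{\mathrm{TV}}_\Omega$ is the lower convex envelope of $I_\Omega$, that is, the largest convex function on $[0,V]$ lying below $I_\Omega$.*
2. *If $C$ is a Cheeger set and $0\le t\le\mathrm{vol}(C)$, then $I^{\mathrm{TV}}_\Omega(t)=h(\Omega)t$, and $\frac{t}{\mathrm{vol}(C)}\mathbb 1_C$ is a minimizer.*
3. *Assume, as in [7], that $I^{\mathrm{TV}}_\Omega(t)<\infty$ for $t<V$. Then there are minimizers $f_t$ of mass $t$ and numbers $v_t\in(0,1)$, for $t\in[0,V]$, such that $f_t$ takes its values in $\{0,v_t,1\}$ and $t\mapsto f_t(x)$ is nondecreasing for every $x$.*
4. *If $B$ is a ball of volume $V$, then $I^{\mathrm{TV}}_B\le I^{\mathrm{TV}}_\Omega$. Equality at a single $t>0$ forces $\Omega$ to be a ball up to a null set.*

### 3.2. Convexity and the envelope.

Part 1 consists of the next two propositions.

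**Proposition 3.2.** *$I^{\mathrm{TV}}_\Omega$ is convex, and $I^{\mathrm{TV}}_\Omega\le I_\Omega$.*

*Proof.* If $f\in K_s$, $g\in K_t$, and $0<\theta<1$, then $(1-\theta)f+\theta g$ belongs to $K_{(1-\theta)s+\theta t}$. Its total variation is at most $(1-\theta)\mathrm{TV}[f]+\theta\,\mathrm{TV}[g]$. Taking infima gives convexity. The inequality holds because indicators are admissible. ∎

**Proposition 3.3.** *If $G:[0,V]\to\mathbb R\cup\{\infty\}$ is convex and $G\le I_\Omega$, then $G\le I^{\mathrm{TV}}_\Omega$.*

*Proof.* Take $f\in K_t$ with $\mathrm{TV}[f]<\infty$, and put $m(s):=\mathrm{vol}(\{f>s\})$. Then $\int_0^1m(s)\,ds=t$. By (2.4) and Jensen's inequality,
$$\mathrm{TV}[f]=\int_0^1P(\{f>s\})\,ds\ \ge\ \int_0^1G(m(s))\,ds\ \ge\ G(t).\qquad∎$$

No continuity of $G$ is needed in the last step. The function $m$ takes values a.e. in the interval $\{G<\infty\}$. Either $m=t$ a.e., or $t$ is interior to that interval and one integrates a supporting line at $t$.

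### 3.3. Behavior for small $t>0$.

**Proposition 3.4.** *Part 2 of Theorem 3.1 holds.*

*Proof.* The linear function $h(\Omega)t$ lies below $I_\Omega$, hence below $I^{\mathrm{TV}}_\Omega$. For $t\le\mathrm{vol}(C)$, the function $\frac{t}{\mathrm{vol}(C)}\mathbb 1_C$ belongs to $K_t$ and attains this bound. ∎

### 3.4. Structure of the minimizers.

This subsection uses only §2.1 and the definitions.

Suppose $I^{\mathrm{TV}}_\Omega(t)<\infty$. The set $K_t$ is bounded, closed, and convex in $L^2(\Omega)$, hence weakly compact. The minimizers of mass $t$ therefore form a nonempty closed convex set, and we can define
$$\boxed{f_t:=\text{the minimizer of mass }t\text{ with least }L^2\text{ norm}.}$$

**Proposition 3.5.** *There is $v_t\in(0,1)$ such that $f_t\in\{0,v_t,1\}$ almost everywhere.*

*Proof.* Write $f=f_t$. If $f$ is an indicator, take $v_t=1/2$. Otherwise put
$$v:=\frac{\int f^2(1-f)}{\int f(1-f)}\in(0,1),\qquad w:=f(1-f)(f-v).$$
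Then $\int w=0$ and $|w|\le\min(f,1-f)$, so $f\pm\varepsilon w\in K_t$ for $0<\varepsilon\le1$.

We have $\varepsilon w=\psi(f)$, where $\psi(y)=\varepsilon y(1-y)(y-v)$ on $[0,1]$ and $\psi=0$ elsewhere. For small $\varepsilon$ this function is $1$-Lipschitz, and (2.3) gives
$$\mathrm{TV}[f+\varepsilon w]+\mathrm{TV}[f-\varepsilon w]\le 2I^{\mathrm{TV}}_\Omega(t).$$
Each term is at least $I^{\mathrm{TV}}_\Omega(t)$, so both functions are minimizers. Thus $\|f\pm\varepsilon w\|\ge\|f\|$ for all small $\varepsilon$, which forces $\int fw=0$. Consequently
$$0=\int(f-v)\,w=\int f(1-f)(f-v)^2.$$
The last integrand is nonnegative, so it vanishes almost everywhere. ∎

**Corollary 3.6.** *Suppose $I^{\mathrm{TV}}_\Omega(t)<\infty$. With $v=v_t$, $E=\{f_t=1\}$, and $F=\{f_t>0\}$,*
$$t=(1-v)\,\mathrm{vol}(E)+v\,\mathrm{vol}(F),\qquad I^{\mathrm{TV}}_\Omega(t)=(1-v)P(E)+vP(F).\tag{3.1}$$

*Proof.* Since $f_t=(1-v)\mathbb 1_E+v\mathbb 1_F$, the first identity holds, and convexity of TV gives "$\le$" in the second. For $\psi(y)=|y-v|-v$ we have
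$$f_t+\psi(f_t)=2(1-v)\mathbb 1_E,\qquad f_t-\psi(f_t)=2v\mathbb 1_F.$$
So (2.3) gives "$\ge$". ∎

This proves Proposition 3.3 without the co-area formula. There is nothing to show where $I^{\mathrm{TV}}_\Omega(t)=\infty$. Elsewhere, any convex $G\le I_\Omega$ satisfies
$$G(t)\le(1-v)\,G(\mathrm{vol}(E))+v\,G(\mathrm{vol}(F))\le(1-v)P(E)+vP(F)=I^{\mathrm{TV}}_\Omega(t).$$

A second variation compares different masses.

**Proposition 3.7.** *If $s<t$ and $I^{\mathrm{TV}}_\Omega$ is finite at $s$ and $t$, then $f_s\le f_t$ almost everywhere.*

*Proof.* Write $f_t=a+b$ and $f_s=a-b$. Then $\int b=(t-s)/2>0$. Put
$$c:=\frac{\int b}{\int|b|}\in(0,1],\qquad g_\pm:=a\pm c|b|.$$
At each point, $g_+$ and $g_-$ lie between the values of $f_s$ and $f_t$. The choice of $c$ therefore gives $g_+\in K_t$ and $g_-\in K_s$. By (2.2) with $\psi(y)=c|y|$,
$$\mathrm{TV}[g_+]+\mathrm{TV}[g_-]\le I^{\mathrm{TV}}_\Omega(t)+I^{\mathrm{TV}}_\Omega(s),$$
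so both are minimizers. The least-norm property now yields
$$2\|a\|^2+2\|b\|^2=\|f_t\|^2+\|f_s\|^2\le\|g_+\|^2+\|g_-\|^2=2\|a\|^2+2c^2\|b\|^2.$$
Hence $c=1$, which means that $b\ge0$ almost everywhere. ∎

*Proof of part 3 of Theorem 3.1.* The only element of $K_V$ is $\mathbb 1_\Omega$. We take $f_V=\mathbb 1_\Omega$ and $v_V=1/2$ whether or not $P(\Omega)$ is finite. Propositions 3.5 and 3.7 then give the assertion up to null sets depending on the masses.

To remove these null sets we use density points, as in [7]. For $x\in\Omega$, let $f_t^*(x)$ be the largest $y\in[0,1]$ such that $\{f_t\ge y\}$ has Lebesgue density one at $x$. Put $f_t^*=0$ outside $\Omega$. Up to null sets, $\{f_t\ge y\}$ is constant for $y\in(0,v_t]$ and for $y\in(v_t,1]$, so this largest value exists and lies in $\{0,v_t,1\}$. Lebesgue's density theorem gives $f_t^*=f_t$ a.e. Finally, $f_s\le f_t$ a.e. implies $f_s^*\le f_t^*$ everywhere. ∎

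### 3.5. Isoperimetric inequality.

**Proposition 3.8.** *Part 4 of Theorem 3.1 holds.*

*Proof.* Put $\kappa:=P(B)/V=n(\omega_n/V)^{1/n}$. By (2.5), every $A\subseteq\Omega$ of positive volume satisfies
$$P(A)\ge n\,\omega_n^{1/n}\,\mathrm{vol}(A)^{1-1/n}\ge\kappa\,\mathrm{vol}(A).\tag{3.2}$$
Hence $I^{\mathrm{TV}}_\Omega(t)\ge\kappa t$ by Proposition 3.3. The competitor $(t/V)\mathbb 1_B$ gives $I^{\mathrm{TV}}_B(t)\le\kappa t$, which proves the inequality.

If equality holds at some $t>0$, then $I^{\mathrm{TV}}_\Omega(t)=\kappa t$. By (3.1),
$$(1-v)\bigl(P(E)-\kappa\,\mathrm{vol}(E)\bigr)+v\bigl(P(F)-\kappa\,\mathrm{vol}(F)\bigr)=0.$$
Both terms are nonnegative, and $\mathrm{vol}(F)\ge t>0$. Thus both inequalities in (3.2) are equalities for $A=F$. The first says that $F$ is a ball, and the second says that $\mathrm{vol}(F)=V$. ∎

Neither profile changes when $\Omega$ is modified on a null set, so the qualification in part 4 is unavoidable. If $\Omega$ is the closure of its interior, the conclusion is that $\Omega$ is exactly a closed ball.

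## 4. Discussion and Conclusion.

The table compares the ingredients of the two proofs.

| Assertion | Proof in [7] | Proof above |
|---|---|---|
| Convexity | Fenchel–Rockafellar duality between continuous functions and measures | Averaging two competitors |
| Envelope | Two Legendre transforms, biconjugation, co-area formula | Jensen's inequality and co-area formula; alternatively Corollary 3.6 |
| Existence of minimizers | Rellich's theorem in $BV$ | Weak compactness in $L^2$ |
| Three values and monotonicity | Envelope theorem, semicontinuity of $I_\Omega$, existence of isoperimetric sets, submodularity, a lemma on convex functions, interpolation on affine intervals | Lemma 2.1 and two variations of $f_t$ |
| Equality for the ball | Initial slope of the profile and rigidity for the Cheeger constant | Identity (3.1) and equality in (2.5) |

Along the route through Corollary 3.6, parts 1–3 of Theorem 3.1 need only §2.1 and elementary measure and Hilbert space theory. The dual formula of [7] remains of independent interest; we have neither used nor rederived it.

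## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] F. Alter, V. Caselles, and A. Chambolle, *A characterization of convex calibrable sets in $\mathbb R^N$*, Math. Ann., 332 (2005), pp. 329–366.

[3] G. Buttazzo, G. Carlier, and M. Comte, *On the selection of maximal Cheeger sets*, Differential Integral Equations, 20 (2007), pp. 991–1004.

[4] G. Carlier and M. Comte, *On a weighted total variation minimization problem*, J. Funct. Anal., 250 (2007), pp. 214–226.

[5] A. Chambolle, V. Caselles, D. Cremers, M. Novaga, and T. Pock, *An introduction to total variation for image analysis*, in Theoretical Foundations and Numerical Methods for Sparse Recovery, De Gruyter, 2010, pp. 263–340.

[6] F. Cipriani and G. Grillo, *Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces*, J. Reine Angew. Math., 562 (2003), pp. 201–235.

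[7] D. DeFord, H. Lavenant, Z. Schutzman, and J. Solomon, *Total variation isoperimetric profiles*, SIAM J. Appl. Algebra Geom., 3 (2019); arXiv:1809.07943.

[8] Z. Fattah, I. Ftouhi, and G. Saracco, *Monotonicity and evolution of total isoperimetric profiles under Minkowski regularization*, arXiv:2610.29704, 2026.

[9] G. P. Leonardi and G. Saracco, *The isoperimetric problem in 2d domains without necks*, Calc. Var. Partial Differential Equations, 61 (2022); arXiv:2108.10762.

[10] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, 2012.

[11] K. Nagano, Y. Kawahara, and K. Aihara, *Size-constrained submodular minimization through minimum norm base*, in Proceedings of the 28th International Conference on Machine Learning, 2011, pp. 977–984.

[12] S. Puchert, *Nonlinear Beurling–Deny criteria*, arXiv:2502.03691, 2025.

[13] P. Zhang, D. DeFord, and J. Solomon, *Medial axis isoperimetric profiles*, Computer Graphics Forum, 39 (2020), no. 5.
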